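\documentclass[english]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newproof{proof}{Proof}
\newcommand{\din}{\deg_{\mathit{in}}}
\newcommand{\dun}{\deg_{\mathit{un}}}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ce}[1]{\left\lceil #1\right\rceil}

\begin{document}

\title{Maximal inconsistency of ordinal pairwise comparisons with ties:\\
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When alternatives are compared in pairs, some triples of them (triads) may
receive judgments that fit no ranking. To turn the number of such triads into
an inconsistency index, one must know how large it can be. For complete sets
of ordinal comparisons with ties, Ku\l{}akowski proved that the maximum is
reached by splitting the alternatives into two nearly equal groups, making
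each group a maximally inconsistent tournament, and tying all the other pairs.

This article gives a short, self-contained proof of that theorem for every
number $n\geq3$ of alternatives. Two classical counts give two linear
inequalities whose sum is the exact bound, with no division into cases by the
parity of $n$. The argument also shows that for $n\geq6$ there are no other
maximally inconsistent sets of comparisons.
\end{abstract}
\maketitle

\section{Introduction}

Ranking by pairwise comparisons (PC) goes back at least to the electoral
procedures of \emph{Llull} \cite{Colomer}. Today it is used in a cardinal
form, where an expert says how much better one alternative is than another
\cite{Saaty}, and in an ordinal form, where the expert only names the better
one or declares a tie. In either form the answers may contradict each other.
An expert who ties $c_1$ with $c_2$ and $c_2$ with $c_3$, but prefers $c_1$
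to $c_3$, has produced a triad that agrees with no ranking.

For ordinal PC without ties, \emph{Kendall} and \emph{Babington Smith}
\cite{KBS} found the largest possible number of inconsistent triads and used
it to normalize their consistency coefficient. Comparisons with ties were
considered by \emph{Jensen} and \emph{Hicks} \cite{JH} and by \emph{Iida}
\cite{Iida}. The maximum in that setting was determined by
\emph{Ku\l{}akowski} \cite[Proposition~1 and Theorem~6]{Kul}, whose proof is
the only earlier one known to us. He bounds the number of inconsistent triads
by a function $\mathcal{H}(n,m)$ of the number $n$ of alternatives and the
number $m$ of strict preferences, and then maximizes over $m$. Because
$\mathcal{H}$ involves several floor functions, the maximization takes four
appendices of case analysis.

The aim of this article is to remove that analysis. We keep
\emph{Ku\l{}akowski's} model, his extremal construction and his choice of
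which consistent triads to count. The triads made of three ties are estimated
by the triangle counting method of \emph{Goodman} \cite{Goodman}, \emph{Moon}
and \emph{Moser} \cite{MM}, and \emph{Nordhaus} and \emph{Stewart} \cite{NS}.
Our contribution is the observation that the estimates can be made linear in
$m$, with opposite slopes, and still be exact for the extremal construction.
When they are added, $m$ cancels and nothing is left to maximize. Every
ingredient is proved below.

The model is recalled in (Sec.~\ref{sec:model}). The tournaments needed for
the construction are given in (Sec.~\ref{sec:without}), and the two counts in
(Sec.~\ref{sec:counts}). The main result, Theorem~\ref{thm:main}, is proved in
(Sec.~\ref{sec:main}), followed by its formulation in terms of $\mathcal{H}$.
The inconsistency index and its extreme cases are treated in
(Sec.~\ref{sec:index}). The article closes with remarks
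(Sec.~\ref{sec:discussion}) and a summary (Sec.~\ref{sec:summary}).

\section{Model of inconsistency}\label{sec:model}

We follow the terminology of \cite{Kul}. Alternatives are vertices, a directed
edge points to the preferred alternative, and an undirected edge is a tie.

\begin{definition}
A \emph{gt-graph} (generalized tournament graph) on a finite set $V$ joins
every two distinct vertices by exactly one edge, which is either directed or
undirected. It is a \emph{t-graph} (tournament graph) if all its edges are
directed. A \emph{triad} is a three-element subset of $V$.
\end{definition}

A triad is \emph{consistent} if its three comparisons come from a ranking of
its vertices, equal ranks being allowed. Otherwise it is \emph{inconsistent}.
There are seven types:
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
directed edges & consistent & inconsistent\\
\hline
0 & $\mathit{CT}_0$ & \\
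1 & & $\mathit{IT}_1$\\
2 & $\mathit{CT}_{2a}$ (both enter one vertex) & $\mathit{IT}_2$ (a directed path)\\
  & $\mathit{CT}_{2b}$ (both leave one vertex) & \\
3 & $\mathit{CT}_3$ (transitive) & $\mathit{IT}_3$ (a directed cycle)\\
\hline
\end{tabular}
\end{center}

For a gt-graph $G$ with $n$ vertices, let $|G|_c$ and $|G|_i$ be the numbers
of consistent and inconsistent triads, so that $|G|_c+|G|_i=\binom n3$. Let
$m$ be the number of directed edges and $t_0$ the number of triads
$\mathit{CT}_0$. We write $\din(c)$ for the number of directed edges entering
$c$, and $\dun(c)$ for the number of undirected edges at $c$.

\begin{definition}
A \emph{maximal gt-graph} is one with the largest $|G|_i$ among the gt-graphs
with the same number of vertices. A \emph{maximal t-graph} is defined in the
same way among t-graphs. The number of inconsistent triads in a maximal
t-graph with $s$ vertices is denoted by $\mathcal{I}(s)$.
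\end{definition}

\section{Sets of preferences without ties}\label{sec:without}

The value of $\mathcal{I}(s)$ is $(s^3-s)/24$ for odd $s$ and $(s^3-4s)/24$
for even $s$ \cite{KBS}. Our proof does not use these formulae. It needs only
the familiar circular construction behind them.

\begin{lemma}\label{lem:circle}
For every integer $q\geq0$ and every $s\in\{2q+1,2q+2,2q+3\}$ there is a
t-graph with $s$ vertices in which every $\din(c)$ is $q$ or $q+1$.
\end{lemma}

\begin{proof}
Place $2r+1$ vertices on a circle and send an edge from each vertex to the
next $r$. This is a t-graph with all input degrees equal to $r$. Take $r=q$
for $s=2q+1$ and $r=q+1$ for $s=2q+3$. For $s=2q+2$ delete one vertex from the
latter graph, which lowers each input degree by at most one.\qed
\end{proof}

\section{Properties of sets of preferences with ties}\label{sec:counts}

Consistent triads are forced both by many directed edges and by many ties. The
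first effect is described by the count of \cite{KBS}, extended to ties in
\cite[Theorem~1]{Kul}.

\begin{lemma}\label{lem:winner}
Every gt-graph $G$ satisfies
\begin{equation}
|G|_c\geq t_0+\sum_{c\in V}\binom{\din(c)}{2},
\end{equation}
with equality if $G$ has no triad $\mathit{CT}_{2b}$.
\end{lemma}

\begin{proof}
The sum counts the triads in which some vertex receives edges from both of the
others. A triad has at most one such vertex, and it has one exactly when its
type is $\mathit{CT}_{2a}$ or $\mathit{CT}_3$.\qed
\end{proof}

The second effect appears as soon as $m$ falls below
\begin{equation}
\mathcal{X}(n)=\binom n2-\fl{\frac{n^2}{4}}
=\binom{\fl{n/2}}{2}+\binom{\ce{n/2}}{2}.
\end{equation}
The next lemma is a linear form of the classical triangle bound
\cite{Goodman,MM,NS}.

\begin{lemma}\label{lem:ties}
Every gt-graph with $n$ vertices and $m$ directed edges satisfies
\begin{equation}
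3t_0\geq n\,(\mathcal{X}(n)-m).
\end{equation}
\end{lemma}

\begin{proof}
Let $N(c)$ be the set of the $\dun(c)$ vertices joined to $c$ by undirected
edges, and let $\{c,d\}$ be an undirected edge. Every vertex lies outside
$N(c)$, or outside $N(d)$, or in both sets. Hence
\begin{equation}\label{eq:edge}
n\leq(n-\dun(c))+(n-\dun(d))+|N(c)\cap N(d)|.
\end{equation}
Sum this over the $\binom n2-m$ undirected edges. The term $n-\dun(c)$ occurs
$\dun(c)$ times, and the last term counts every triad $\mathit{CT}_0$ three
times. Since $u(n-u)\leq\fl{n^2/4}$ for every integer $u$, we get
\[
n\left(\binom n2-m\right)\leq\sum_{c\in V}\dun(c)\,(n-\dun(c))+3t_0
\leq n\fl{\frac{n^2}{4}}+3t_0,
\]
which is the claim.\qed
\end{proof}

\section{The most inconsistent sets of preferences with ties}\label{sec:main}

The extremal graphs are the following ones, introduced in \cite{Kul}.

\begin{definition}
A \emph{dt-graph} (double tournament graph) consists of two disjoint t-graphs,
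called its \emph{parts}, with all pairs between the parts tied. A dt-graph
with $n$ vertices is \emph{balanced} if its parts have $\fl{n/2}$ and
$\ce{n/2}$ vertices.
\end{definition}

A triad meeting both parts has exactly one directed edge, so it is
inconsistent. Thus the only consistent triads of a dt-graph are the triads
$\mathit{CT}_3$ inside its parts. A balanced dt-graph has $\mathcal{X}(n)$
directed edges and at most
\begin{equation}\label{eq:Y}
\mathcal{Y}(n)=\binom n3
-\left(\binom{\fl{n/2}}{3}-\mathcal{I}(\fl{n/2})\right)
-\left(\binom{\ce{n/2}}{3}-\mathcal{I}(\ce{n/2})\right)
\end{equation}
inconsistent triads, with equality exactly when both parts are maximal
t-graphs. The main theorem says that no gt-graph has more.

\begin{theorem}\label{thm:main}
Let $n\geq3$. The largest number of inconsistent triads in a gt-graph with $n$
vertices is $\mathcal{Y}(n)$. Hence every balanced dt-graph whose parts are
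maximal t-graphs is a maximal gt-graph. Moreover,
$\mathcal{Y}(n)=\binom n3-\mathcal{K}(n)$, where
\begin{equation}\label{eq:K}
\mathcal{K}(n)=q\,\mathcal{X}(n)-n\binom{q+1}{2},\qquad q=\fl{\frac{n-2}{4}}.
\end{equation}
\end{theorem}

\begin{proof}
Every integer $a$ satisfies $(a-q)(a-q-1)\geq0$, that is,
\begin{equation}\label{eq:line}
\binom a2\geq qa-\binom{q+1}{2},\qquad\text{with equality for }a\in\{q,q+1\}.
\end{equation}
Let $G$ be a gt-graph with $n$ vertices. Its input degrees add up to $m$, so
\begin{equation}\label{eq:up}
\sum_{c\in V}\binom{\din(c)}{2}\geq qm-n\binom{q+1}{2}.
\end{equation}
We also have
\begin{equation}\label{eq:down}
t_0\geq q\,(\mathcal{X}(n)-m).
\end{equation}
This is trivial if $m\geq\mathcal{X}(n)$, and otherwise it follows from
Lemma~\ref{lem:ties} because $q<n/3$. Adding (\ref{eq:up}) and
(\ref{eq:down}) and applying Lemma~\ref{lem:winner}, we obtain
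$|G|_c\geq\mathcal{K}(n)$.

Since $4q+2\leq n\leq4q+5$, both $\fl{n/2}$ and $\ce{n/2}$ lie between $2q+1$
and $2q+3$. By Lemma~\ref{lem:circle} there is a balanced dt-graph $G^*$ with
all input degrees in $\{q,q+1\}$. It has $m=\mathcal{X}(n)$, $t_0=0$ and no
triad $\mathit{CT}_{2b}$. So (\ref{eq:up}), (\ref{eq:down}) and
Lemma~\ref{lem:winner} are equalities for $G^*$, and $|G^*|_c=\mathcal{K}(n)$.
The maximum of $|G|_i$ is therefore $\binom n3-\mathcal{K}(n)$. It is attained
among balanced dt-graphs, so it equals $\mathcal{Y}(n)$.\qed
\end{proof}

This solves the extremal problem. In \cite[Theorem~6]{Kul} the result is
phrased as a statement about the bounding function
\begin{equation}
\mathcal{H}(n,m)=\binom n3-\mathcal{C}(n,m)-\max\{0,\ce{\mathcal{F}(n,m)}\},
\end{equation}
whose components, with their terms regrouped, are
\begin{equation}\label{eq:CF}
\mathcal{C}(n,m)=\fl{\frac mn}m-n\binom{\fl{m/n}+1}{2},\qquad
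\mathcal{F}(n,m)=\binom n3-(n-2)m+\frac23\,\mathcal{C}(n,2m).
\end{equation}
Although $\mathcal{H}$ is no longer needed, that statement follows from the
same two inequalities, applied to sequences of integers instead of degrees.

\begin{theorem}\label{thm:H}
For all integers $n\geq3$ and $0\leq m\leq\binom n2$ it holds that
$\mathcal{H}(n,m)\leq\mathcal{H}(n,\mathcal{X}(n))=\mathcal{Y}(n)$.
\end{theorem}

\begin{proof}
Write $m=a_1+\dots+a_n$ and $2m=b_1+\dots+b_n$, where the terms of each sum
are integers differing by at most one. The equality case of (\ref{eq:line}),
with $\fl{m/n}$ or $\fl{2m/n}$ in place of $q$, gives
$\mathcal{C}(n,m)=\sum_j\binom{a_j}{2}$ and
$\mathcal{C}(n,2m)=\sum_j\binom{b_j}{2}$. Put $u_j=n-1-b_j$. Summing the
identity $u_j(n-u_j)=n-1+(n-3)b_j-2\binom{b_j}{2}$ over $j$ and using
(\ref{eq:CF}), we get
\begin{equation}\label{eq:F}
3\mathcal{F}(n,m)=n\left(\binom n2-m\right)-\sum_{j=1}^n u_j(n-u_j)
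\geq n\,(\mathcal{X}(n)-m).
\end{equation}
Just as in (\ref{eq:up}) and (\ref{eq:down}), it follows that
\[
\mathcal{C}(n,m)\geq qm-n\binom{q+1}{2},\qquad
\max\{0,\ce{\mathcal{F}(n,m)}\}\geq q\,(\mathcal{X}(n)-m).
\]
Hence $\mathcal{H}(n,m)\leq\binom n3-\mathcal{K}(n)=\mathcal{Y}(n)$.

For $m=\mathcal{X}(n)$ we may take $a_j$ to be the input degree of the $j$-th
vertex of $G^*$, and $b_j$ to be the number of directed edges at that vertex.
Then $a_j\in\{q,q+1\}$, so $\mathcal{C}(n,m)=\mathcal{K}(n)$. Also
$u_j\in\{\fl{n/2},\ce{n/2}\}$, so (\ref{eq:F}) is an equality and
$\mathcal{F}(n,m)=0$. Thus
$\mathcal{H}(n,\mathcal{X}(n))=\mathcal{Y}(n)$.\qed
\end{proof}

\section{The inconsistency index in paired comparisons with ties}
\label{sec:index}

By Theorem~\ref{thm:main}, the generalized index of \cite{Kul} can be written,
for every $n\geq3$, as
\begin{equation}
\zeta_g(G)=1-\frac{|G|_i}{\mathcal{Y}(n)}
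=\frac{|G|_c-\mathcal{K}(n)}{\binom n3-\mathcal{K}(n)}.
\end{equation}
For example, $n=10$ gives $q=2$, $\mathcal{X}(10)=20$ and
$\mathcal{K}(10)=10$, so at most $110$ of the $120$ triads are inconsistent.
The index vanishes exactly on the maximal gt-graphs. For $n\geq6$ all of them
can be read off from the proof.

\begin{theorem}\label{thm:unique}
A gt-graph with $n\geq6$ vertices is maximal if and only if it is a balanced
dt-graph whose parts are maximal t-graphs.
\end{theorem}

\begin{proof}
Such dt-graphs are maximal by Theorem~\ref{thm:main}. Conversely, a maximal
gt-graph $G$ gives equality in (\ref{eq:down}). By Lemma~\ref{lem:ties},
\[
q\,(\mathcal{X}(n)-m)=t_0\geq\max\left\{0,\tfrac n3\,(\mathcal{X}(n)-m)\right\}.
\]
As $0<q<n/3$, this forces $m=\mathcal{X}(n)$ and $t_0=0$. So
Lemma~\ref{lem:ties} is an equality, and therefore so is (\ref{eq:edge}) for
every undirected edge.

Fix one such edge $\{c,d\}$. Since $t_0=0$, the sets $N(c)$ and $N(d)$ are
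disjoint and neither contains an undirected edge. By equality in
(\ref{eq:edge}) their sizes add up to $n$. Hence all $\fl{n^2/4}$ undirected
edges run between them. But $|N(c)|\cdot|N(d)|\leq\fl{n^2/4}$, with equality
only for the sizes $\fl{n/2}$ and $\ce{n/2}$. So the sets have these sizes and
all pairs between them are tied. Thus $G$ is a balanced dt-graph, and its
parts are maximal because $|G|_i=\mathcal{Y}(n)$.\qed
\end{proof}

The assumption $n\geq6$ is necessary. For $n=3,4,5$, a directed cycle through
all the vertices, with any remaining pairs tied, has only inconsistent triads
and is not a balanced dt-graph.

\section{Discussion and remarks}\label{sec:discussion}

The proof can be read as a comparison of two rates. Each directed edge
contributes $q$, about $n/4$, to the lower bound (\ref{eq:up}). Each tie
beyond the first $\fl{n^2/4}$ contributes $n/3$ to the lower bound of
Lemma~\ref{lem:ties}. Trading directed edges for surplus ties therefore never
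pays. The rounding that complicates $\mathcal{H}$ causes no trouble, because
the line in (\ref{eq:line}) is exact at two consecutive integers, and these
cover all the input degrees of $G^*$.

For $t_0=0$, Lemma~\ref{lem:ties} is \emph{Mantel's} theorem \cite{Mantel}: a
triangle-free graph with $n$ vertices has at most $\fl{n^2/4}$ edges. The
triads cover problem of \cite{Kul} is thus \emph{Mantel's} problem for the
graph of ties, and the second paragraph of the proof of
Theorem~\ref{thm:unique} is the well-known equality case of his theorem.

By (\ref{eq:K}), $\mathcal{K}(n)=n^3/32+O(n^2)$, so the smallest share of
consistent triads tends to $3/16$, as found in \cite{Kul}. A related problem,
in which only the types $\mathit{CT}_0$ and $\mathit{CT}_3$ are counted, was
solved by \emph{Gilboa}, \emph{Glebov}, \emph{Hefetz}, \emph{Linial} and
\emph{Morgenstern} \cite{GGHLM}. They too combine \emph{Goodman's} count with
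a degree estimate. In their problem this gives the asymptotic lower bound
$1/10$, and they obtain the sharp value $1/9$ by flag algebras.

\section{Summary}\label{sec:summary}

\emph{Ku\l{}akowski's} theorem on the most inconsistent complete sets of
pairwise comparisons with ties has been derived, for all $n\geq3$, by adding
two linear inequalities. The same inequalities locate the maximum of his
bounding function. Their equality case shows that for $n\geq6$ his
construction gives all the maximal gt-graphs.

\renewcommand{\refname}{Literature}
\end{document}
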